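# Termination of Sequential Convexification in Compact Semialgebraic Programs: Decidable for Two Reverse Convex Constraints, Undecidable for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential convexification imposes the nonconvex constraints of a program one at a time, taking a convex hull after each. We ask whether some finite sequence of such steps, in any order and with repetitions allowed, produces the convex hull of the feasible set. For a compact convex initial set and rational semialgebraic data, we show that this question is decidable for two reverse convex constraints, in every dimension, and undecidable for three. Undecidability holds for three fixed constraints in 26 variables, with an initial set given by linear, convex quadratic and second-order cone inequalities. It also holds for programs in 23 variables with five fixed convex and eight fixed reverse convex quadratic inequalities, in which only the linear inequalities vary. In contrast, approximate convexification always succeeds: after $k$ passes through the constraints, every remaining point is an average of points whose mean constraint violation is $O(1/k)$.

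## 0. Introduction

Balas [1974, 1979] showed that the convex hull of a facial disjunctive program can be built one disjunction at a time. Balas, Tama and Tind [1986] carried this procedure over to reverse convex constraints, that is, inequalities $g(x)\ge 0$ with $g$ convex. Their Constraint Boundary Condition tells exactly when every step of a single pass, made in a prescribed order, gives the correct hull.

They also pointed out that the failure of one order says little about the others. It says even less about what happens if the procedure is continued. Forming a convex hull can undo the effect of an earlier constraint, and nothing prevents us from imposing that constraint again. Can one tell from the data whether the convex hull will ever be reached? We say that the procedure *terminates* if some finite sequence of steps reaches it. This is the order-free form of sequential convexifiability.

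We assume that the initial set is compact and convex. For the algorithmic statements we also assume that all sets are semialgebraic and defined over the rationals. Our main result is that termination is decidable for two reverse convex constraints and undecidable for three. From three constraints on, therefore, no necessary and sufficient condition for termination can be checked by an algorithm, and no computable function of the data bounds the number of steps in the terminating cases. The same is true of quadratically constrained programs in a fixed dimension.

Both halves build on the paper of Balas, Tama and Tind. For two constraints, their theorem on pairs of points reduces the procedure to the motion of a single point. For three, we construct programs that fall into their special case of convex equations as soon as a certain linear function has been driven to zero. This happens after finitely many steps if and only if a given Turing machine halts from every configuration. The construction needs a curved initial set. We do not settle the case of a polytope with three or more constraints.

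It is known that repeated convexification converges in the limit; see Owen and Mehrotra [2001] for general integer variables and Averkov [2011] for more general closures. Cook, Kannan and Schrijver [1990] showed that convergence need not be finite for split cuts. Basu, Cornuéjols and Margot [2012] and Del Pia [2012] characterized cuts of finite rank for polyhedra and lattice-free disjunctions. Bhardwaj and Narayanan [2026] proved a polynomial bound on the split rank of pure integer programs. For quadratic programs, Kojima and Tunçel [2000, 2002] studied the convergence and finite convergence of a related successive relaxation method. We know of no earlier decision procedure or undecidability theorem for termination with nonlinear reverse convex constraints.

We borrow three ideas. The description of iterated convex hulls by martingales is in the spirit of Aumann and Hart [1986]. The use of rapidly growing sequences to decide Ramsey-type statements comes from Bukh and Matoušek [2014], who treat sequences of numbers; we need sequences of vectors. The encoding of Turing machines by piecewise affine maps is standard; see Blondel et al. [2001] and Kari [2008].

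Section 1 describes the procedure with repetitions and gives its rate of convergence. Section 2 treats two constraints and Section 3 treats three. Section 4 deals with the special case of quadratic constraints. Section 5 gives an example showing that the rate of Section 1 is best possible.

## 1. The Procedure with Repetitions

Let $F_1\subseteq\mathbb R^n$ be compact and convex, let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex, and put
$$C_j=\{x\mid g_j(x)<0\},\qquad F=F_1\setminus\bigcup_j C_j .$$
A *step* replaces a compact convex set $P$ by $T_jP=\operatorname{conv}(P\setminus C_j)$. A *pass* consists of $m$ steps, one for each constraint. We also write
$$TP=\bigcap_j T_jP,\qquad P^t=T^tF_1 .$$
All sets obtained from $F_1$ by these operations are compact and convex, and contain $\operatorname{conv}F$.

**Lemma 1.1.** *The following are equivalent.*

(a) *Some finite sequence of steps transforms $F_1$ into $\operatorname{conv}F$.*

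(b) *$P^t=\operatorname{conv}F$ for some $t$.*

(c) *Every sequence that uses each constraint infinitely often reaches $\operatorname{conv}F$ after finitely many steps.*

*Proof.* Each $T_j$ preserves inclusion and satisfies $T_jP\subseteq P$. Hence any $t$ steps applied to $P$ give a superset of $T^tP$, and any sequence that uses all the constraints gives a subset of $TP$. The first fact shows that (a) implies (b), and the second that (b) implies (c). Clearly (c) implies (a). ∎

We will often use the following immediate consequence of the definitions.

**(1.1)** *If a point $x\in P^{t+1}$ satisfies a strict affine inequality, then for each $j$ some $y\in P^t$ with $g_j(y)\ge0$ satisfies the same inequality. If $x$ lies in a face $H$ of $F_1$, then $y$ can be taken in $H$.*

Similarly, $(TP)\cap H\subseteq T(P\cap H)$ for $P\subseteq F_1$ and every face $H$ of $F_1$.

Write $g^+=\max(g,0)$ and $g^-=\max(-g,0)$. Thus $g_j^-$ measures the violation of constraint $j$.

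**Theorem 1.2.** *After $k$ passes, every remaining point is the mean of a random point $Y\in F_1$, taking finitely many values, such that*
$$\mathbb E\,g_j^-(Y)\le\frac1k\max_{F_1}g_j^+,\qquad j=1,\dots,m .$$

*Proof.* Write the given point as a convex combination of points that survived all steps but the last and satisfy the last constraint imposed. Treat each of these points likewise, and continue back to the first step. This gives a martingale $X_0,\dots,X_{km}$ in $F_1$ that starts at the given point.

Fix $j$ and $r\in\{1,\dots,k\}$. For some $s$ with $(r-1)m<s\le rm$ we have $g_j(X_s)\ge0$ with probability one. Both $g_j$ and $g_j^+$ are convex, so
$$\mathbb E\,g_j(X_{rm})\ge \mathbb E\,g_j(X_s)=\mathbb E\,g_j^+(X_s)\ge \mathbb E\,g_j^+(X_{(r-1)m}).$$
Since $g_j^-=g_j^+-g_j$, it follows that
$$\mathbb E\,g_j^-(X_{rm})\le \mathbb E\,g_j^+(X_{rm})-\mathbb E\,g_j^+(X_{(r-1)m}).$$
Sum over $r$, and let $Y=X_{rm}$ with $r$ chosen uniformly and independently. ∎

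Two known facts follow. First, letting $k\to\infty$ and taking a weak limit of the distributions gives

**(1.2)** $\quad\bigcap_tP^t=\operatorname{conv}F$.

Second, the case $k=1$ gives the result of Balas, Tama and Tind on convex equations:

**(1.3)** *If $g_j\le0$ on a compact convex set $P$ for all $j\in J$, then $T^{|J|}P\subseteq\operatorname{conv}\{x\in P\mid g_j(x)=0,\ j\in J\}$.*

In the algorithmic statements below, $F_1$ and the $C_j$ are given by Boolean combinations of polynomial inequalities with rational coefficients. By Carathéodory's theorem, the equation $P^t=\operatorname{conv}F$ is then a first-order sentence about the reals for each fixed $t$. It can be decided by the method of Tarski [1951]. So termination can always be confirmed, and the difficulty lies in confirming its failure.

## 2. Two Constraints

**Theorem 2.1.** *There is an algorithm that decides whether the procedure terminates, given rational semialgebraic data in any dimension with $F_1$ compact and convex and $m=2$.*

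The proof rests on two auxiliary results. Put $Q=\operatorname{conv}F$, and let $j(i)$ be 1 for odd $i$ and 2 for even $i$. A *chain* of length $k$ is a sequence $x_1,\dots,x_k\in F_1\setminus Q$ such that
$$x_i\notin C_{j(i)}\quad(i\le k),\qquad x_{i+1}\in\operatorname{conv}(\{x_i\}\cup Q)\quad(i<k).$$

**Lemma 2.2.** *Let $m=2$. The procedure terminates if and only if the lengths of the chains are bounded.*

*Proof.* Theorem 1.1 of Balas, Tama and Tind [1986] states the following for an arbitrary set $S$ and a nonempty open convex set $C$. The equation $\operatorname{conv}((\operatorname{conv}S)\setminus C)=\operatorname{conv}(S\setminus C)$ holds if and only if, for all $x\in S\cap C$ and $y\in S\setminus C$, the point where $[x,y]$ meets $\operatorname{bd}C$ lies in $\operatorname{conv}(S\setminus C)$. If $Z$ is the set of these crossing points, then $S\cup Z$ satisfies the condition. Hence, for every $S$,
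$$\operatorname{conv}((\operatorname{conv}S)\setminus C)=\operatorname{conv}((S\setminus C)\cup Z).\tag{2.1}$$
This also holds trivially when $C$ is empty.

Let $P_k=T_{j(k)}\cdots T_{j(1)}F_1$, and let $W_k$ be the set of last points of chains of length $k$. We claim that $P_k=\operatorname{conv}(W_k\cup F)$. This is clear for $k=1$. Assume it for $k$, and put $C=C_{j(k+1)}$. Then $W_{k+1}\subseteq P_k\setminus C\subseteq P_{k+1}$.

A point of $W_k$ satisfies constraint $j(k)$ and is infeasible, so it lies in $C$. By (2.1) with $S=W_k\cup F$, the set $P_{k+1}$ is generated by $F$ and by crossing points of segments from $W_k$ to $F$. Each crossing point belongs to $Q$ or to $W_{k+1}$. This proves the claim.

Thus $P_k=Q$ exactly when $W_k$ is empty. Now apply Lemma 1.1. ∎

Call a relation $R$ on $\mathbb R^n$ *unbounded* if for every $L$ there are $x_1,\dots,x_L$ with $R(x_i,x_j)$ for all $i<j$.

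**Lemma 2.3.** *It is decidable whether a given rational semialgebraic relation is unbounded.*

*Proof.* Boundedness can be confirmed by testing $L=1,2,\dots$. We describe an effectively enumerable family of first-order sentences, called certificates, such that $R$ is unbounded if and only if one of them is true. Running the two searches in parallel then decides the question.

Call a finite sequence *$N$-fast* if its first term exceeds $N$ and each later term exceeds the $N$th power of its predecessor. A certificate is specified by integers $k\ge0$ and $N\ge2$, signs $\eta_1,\dots,\eta_k\in\{\pm1\}$, and a formula $\theta(b,x,s,t)$, where $b$ is a tuple of variables and $s,t$ are $k$-tuples. Write $s\preceq t$ if $\eta_ls_l\le\eta_lt_l$ for all $l$. The certificate asserts that for every $N$-fast sequence $A_1,B_1,\dots,A_k,B_k$ there is a $b$ with the following properties.

(i) If $\theta(b,x,s,t)$, $\theta(b,y,s',t')$ and $t\preceq s'$, then $R(x,y)$.

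(ii) If $s\preceq t$ and each of the sequences $A_l,\min(s_l,t_l),\max(s_l,t_l),B_l$ is $N$-fast, then $\theta(b,x,s,t)$ holds for some $x$.

Suppose a certificate is true, and let $L$ be given. Choose an $N$-fast sequence consisting of $A_1,B_1,\dots,A_k,B_k$ with $L+1$ further terms between each $A_l$ and $B_l$. Arrange these further terms into vectors $t^0\preceq\dots\preceq t^L$. By (ii) there are points $x_i$ with $\theta(b,x_i,t^{i-1},t^i)$, and by (i) they satisfy $R(x_i,x_j)$ for $i<j$. So $R$ is unbounded.

Conversely, let $R$ be unbounded. By Ramsey's theorem and the compactness theorem, there is a sequence of points $(a_i)_{i\in\mathbb Q}$ over some real closed field that satisfies $R(a_i,a_j)$ for $i<j$ and is *indiscernible*. This means that the truth of a formula at terms of the sequence depends only on the order of their indices (see Marker [2002], Section 5.2).

We maintain a finite tuple $b$ of terms of the sequence, and an open interval $I\subseteq\mathbb Q$ containing none of their indices. The terms indexed by $I$ are then indiscernible for formulas with parameters $b$. To *fix* an index is to add its term to $b$ and shrink $I$ accordingly. All indices below range over the current $I$. An element is *infinite* if its absolute value exceeds every integer, and *infinitesimal* if its absolute value is below every positive rational.

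*Step 1. Separating the variables.* Let $M(x,y)$ be a polynomial over $\mathbb Q(b)$ that is a sum of $r$ products $f(x)g(y)$. Put $M_{ij}=M(a_i,a_j)$. The sign of $M_{ij}$ is the same for all $i<j$. Suppose it is not zero. We claim that for $p<i<j<q$ the positive element
$$\rho(p,i;j,q)=\frac{M_{pj}M_{iq}}{M_{pq}M_{ij}}$$
differs from 1 by an infinitesimal.

Its position among the rationals does not depend on the four indices. Moreover $\rho(p,i;j,q)=\rho(p,p';j,q)\,\rho(p',i;j,q)$ for $p<p'<i$. So if the claim fails, $\rho$ is always infinite or always infinitesimal. Take $r+1$ row indices, all smaller than $r+1$ column indices. In the determinant of the resulting matrix $(M_{ij})$, the diagonal term (if $\rho$ is infinite) or the antidiagonal term (if $\rho$ is infinitesimal) is infinitely larger in absolute value than every other term. Hence the determinant is nonzero, although the matrix has rank at most $r$. This proves the claim.

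Fix $p<q$, shrink $I$ to $(p,q)$, and put
$$M'(x,y)=M(x,y)-M(x,a_q)M(a_p,y)/M_{pq}.$$
This is a pivot step of Gaussian elimination, so $M'$ is a sum of at most $r-1$ products. By the claim, $M'_{ij}/M_{ij}$ is infinitesimal for $i<j$. Repeating the argument, we obtain
$$M(x,y)=\sum_{h=1}^{e}f_h(x)g_h(y)+M^0(x,y).$$
At the pairs $(a_i,a_j)$ with $i<j$, the polynomial $M^0$ vanishes, the $e$ products are nonzero, and each product after the first is infinitesimal relative to the first.

Write $M^0(x,y)=\langle f^0(x),g^0(y)\rangle$ with vectors of polynomials $f^0,g^0$. By indiscernibility, all infinite subfamilies of the vectors $f^0(a_i)$ have the same rank, so they span the same space $V$. Hence every $g^0(a_j)$ is orthogonal to $V$. After fixing finitely many more indices, $V$ is definable from $b$.

Let $U(x)$ state that $f^0(x)\in V$, that $g^0(x)\perp V$, and that each $f_h(x)$ and $g_h(x)$ has the sign it has at the points $a_i$. Then $U(x)$, $U(y)$ and the inequalities
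$$e\,|f_h(x)/f_1(x)|<|g_1(y)/g_h(y)|,\qquad h=2,\dots,e,$$
force $M(x,y)$ to have the sign of $M_{ij}$, $i<j$.

Do this for every polynomial in a quantifier-free description of $R$. We obtain a condition $U$, satisfied by all $a_i$, and finitely many inequalities
$$\varphi(x)<\psi(y)\tag{2.2}$$
which together with $U(x)$ and $U(y)$ imply $R(x,y)$. Here $U,\varphi,\psi$ are definable from $b$, the functions $\varphi,\psi$ are positive where $U$ holds, and $\psi(a_j)/\varphi(a_i)$ is infinite for $i<j$.

*Step 2. Normalizing the inequalities.* For positive infinite elements write $u\ll v$ if $u^N<v$ for every integer $N$. Consider one inequality (2.2), and put $\varphi_i=\varphi(a_i)$, $\psi_i=\psi(a_i)$.

Suppose that $\varphi_i<\psi_j$ holds for $i>j$ as well. Fix $p<q$, shrink $I$ to $(p,q)$, and let $c=\max(\varphi_p,\varphi_q)$. The sequence $\varphi_i$ is weakly monotone by indiscernibility, so $\varphi_i\le c<\psi_i$ on $I$. We add the condition $\varphi(x)\le c<\psi(x)$ to $U$ and discard the inequality.

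Otherwise $\varphi_h<\psi_i\le\varphi_j$ for all $h<i<j$, and so $\varphi_j/\varphi_h$ is infinite. There are two cases.

- If $\varphi_j/\varphi_i\ge\varphi_i/\varphi_h$ for all $h<i<j$, fix an index $p$ and keep $I$ above it. Put $\eta=1$, $E=\varphi/\varphi_p$ and $\tilde E=\psi/\varphi_p$.
- If not, the opposite inequality holds for all $h<i<j$. Fix an index $q$ and keep $I$ below it. Put $\eta=-1$, $E=\varphi_q/\varphi$ and $\tilde E=\varphi_q/\psi$.

In both cases (2.2) becomes $\eta E(x)<\eta\tilde E(y)$. The elements $E_i=E(a_i)$ are infinite, and $E_j\ge E_i^2$ whenever $\eta(j-i)>0$. Since the indices are dense, this gives $E_i\ll E_j$ for such $i,j$. Also, $\tilde E(a_i)$ lies between $E_h$ and $E_j$ for $h<i<j$.

Now compare two of the functions so obtained, say $E$ and $E'$. The truth value of $E_i<E'_j$ is constant for $i<j$ and constant for $i>j$. If the two values agree, then all values of one function are $\ll$ all values of the other, and we call the functions *separated*. If they differ, then $E'_i$ lies between $E_h$ and $E_j$ for $h<i<j$, and the two functions have the same sign $\eta$. By density, "between" may be read strictly in these statements.

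Choose a maximal family $E^1,\dots,E^k$ of pairwise separated functions, listed in increasing order, with signs $\eta_1,\dots,\eta_k$. Assign to each remaining inequality a *level* $l$ such that its function $E$ is not separated from $E^l$.

*Step 3. The certificate.* Let $\theta(b,x,s,t)$ state that $U(x)$ holds and that, for each remaining inequality and its level $l$,
$$\eta_ls_l<\eta_lE(x)<\eta_lt_l,\qquad \eta_ls_l<\eta_l\tilde E(x)<\eta_lt_l .$$
Then (i) holds for our tuple $b$. Moreover,
$$\theta\big(b,a_i,(E^l_h)_l,(E^l_j)_l\big)\quad\text{holds for }h<i<j.\tag{2.3}$$

Elements $u_1\ll\dots\ll u_r$ are algebraically independent, because every nonzero rational polynomial in them has a dominant term. Hence the positive infinite elements of $\mathbb Q(b)$ fall into finitely many classes under incomparability by $\ll$. We can therefore choose $p<q$ in $I$ such that, for every $l$, each of these elements is either $\ll$ both of $E_p^l,E_q^l$ or $\gg$ both. Let $A_l\ll B_l$ be these two values.

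Consider the pairs $s\preceq t$, in any real closed extension, with
$$A_l\ll\min(s_l,t_l)\ll\max(s_l,t_l)\ll B_l\qquad\text{for all }l.\tag{2.4}$$
In a polynomial in $s,t$ over $\mathbb Q(b)$, the ratio of two distinct terms is infinite or infinitesimal. By the choice of $p$ and $q$, which of the two occurs does not depend on the pair. So the sign of the polynomial does not depend on the pair, and by quantifier elimination all the pairs satisfy the same formulas with parameters $b$.

By (2.3), one of these pairs satisfies $\exists x\,\theta$, so all of them do. By the compactness theorem, finitely many of the inequalities expressed by (2.4) suffice for this conclusion. Thus (ii) holds for some $N$.

With this $N$, the formula "some $b$ satisfies (i) and (ii)" has no parameters, and it holds for one tuple $A_1\ll B_1\ll\dots\ll B_k$. By the same argument it holds for all such tuples, and hence for all $N'$-fast tuples for some $N'$. Replacing $N$ by $\max(N,N')$ gives a certificate that is true in a real closed field, and therefore in $\mathbb R$. ∎

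*Proof of Theorem 2.1.* Let $R((x,y),(x',y'))$ state that $(x,y)$ and $(x',y')$ are chains of length two and that $x'\in\operatorname{conv}(\{y\}\cup Q)$. This relation is semialgebraic, and a description of it can be computed. The relation $x'\in\operatorname{conv}(\{x\}\cup Q)$ between points is transitive. Hence $R$ is unbounded if and only if there are arbitrarily long chains. Apply Lemmas 2.2 and 2.3. ∎

## 3. Three Constraints

With two constraints, an infeasible point survives a step by combining with feasible points. With three, infeasible points can sustain each other, and we use this to make them carry out a computation.

**Theorem 3.1.** *There are three fixed convex functions on $\mathbb R^{26}$, each the maximum of two convex quadratics, for which termination is undecidable as a property of the compact convex set $F_1$. This holds when $F_1$ is defined by five fixed convex quadratic inequalities, three fixed second-order cone inequalities, and a system of rational linear inequalities given as input.*

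We first describe the construction and prove two lemmas about it.

Hooper [1966] proved that it is undecidable whether a given Turing machine is *immortal*, that is, whether it runs forever from some state and some two-way infinite tape. We recall how to express this in the plane.

For tape symbols $s=0,\dots,r-1$, the maps $\phi_s(\zeta)=(2s+\zeta)/(2r)$ send $[0,1]$ onto disjoint subintervals. Decode $\zeta\in[0,1]$ as an infinite word by inverting these maps for as long as possible, and padding with zeros if the process stops. Every word arises in this way, and $\phi_s(\zeta)$ decodes to $s$ followed by the word of $\zeta$. Let $(2q+\zeta_1,\zeta_2)$ represent state $q$, with the words of $\zeta_1$ and $\zeta_2$ as the two half-tapes. Prescribing the state and the first symbol of each half-tape defines a rectangle, and on this rectangle a move of the machine is realized by a rational affine map.

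Omitting the halting cases, we obtain closed rational rectangles $U_1,\dots,U_p$ with affine maps $f_1,\dots,f_p$. The machine is immortal if and only if some point can be iterated forever under these maps.

Call $c=(\ell,u)\in\mathbb R^3$ a *position* if $\ell\in\{1,\dots,2p\}$ and $u\in U_{\lceil \ell/2\rceil}$. We call $\ell$ its label. For two positions write $c\to c'$ if
$$u'=f_{\lceil \ell/2\rceil}(u)\quad\text{and}\quad \ell+\ell'\text{ is odd}.$$
An *orbit* is a sequence of positions joined by arrows. By compactness, three conditions are equivalent: the machine is immortal; there are arbitrarily long orbits; there is a two-way infinite orbit.

In what follows, subscripts of variables are read modulo 3. For each $i$ we use a weight $\lambda_i$, a variable $z_i$, and a *register* $(c_i,\nu_i,\kappa_i)\in\mathbb R^5$, where $c_i=(\ell_i,u_i)$. With two more variables $v,w$, this makes 23.

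A *generator of kind $k$* is a point $(\lambda,c,\nu)$ in which $\lambda$ is the unit vector $e_k$, $c_{k-1}\to c_k\to c_{k+1}$, and $\nu_i=\ell_i^2$ for all $i$. The generators form a finite union of rational polytopes, so we can compute linear inequalities describing their convex hull $\Pi$. Let $\Gamma$ be an integer bounding $\|c\|^2$ over all positions, and put $\alpha=z_0+z_1+z_2$. Define the compact convex set $K\subseteq\mathbb R^{23}$ by
$$(\lambda,c,\nu)\in\Pi,\qquad \|u_i\|^2+\nu_i\le\kappa_i\le\Gamma,\qquad z\ge0,\qquad \alpha^2\le v,\qquad v^2\le w\le1 .$$
Let $\hat K\subseteq\mathbb R^{26}$ be obtained by adding variables $\xi_i$ with $\xi_i^2\le\lambda_iz_i$.

For $s\in\mathbb R^3$ put
$$\sigma_i=\kappa_i-\|c_i\|^2,\qquad D_i^s=\sigma_i+\|c_i-s\|^2,\qquad \sigma_*=\alpha-(\xi_0+\xi_1+\xi_2)^2 .$$
The functions $\sigma_i$ and $\sigma_*$ are concave, while $D_i^s$ is affine. On $K$ we have $\sigma_i\ge\nu_i-\ell_i^2\ge0$. On $\hat K$ the Cauchy–Schwarz inequality gives $\sigma_*\ge0$, and also $|\xi_0+\xi_1+\xi_2|\le\sqrt{\lambda_k\alpha}+\sqrt{\alpha-z_k}$. Squaring the latter yields
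$$\sigma_*\ge z_k-3\alpha\sqrt{\lambda_k}.\tag{3.1}$$

For $d=\pm1$ define the convex quadratics
$$h_{k,d}=z_{k+d}-z_{k-d}-\sigma_k-w .$$
The program of Theorem 3.1 has $F_1=\hat K$ and the three constraints
$$g_j=\max\{h_{j-1,1},\,h_{j+1,-1}\}-2\sigma_*\ \ge0,\qquad j=0,1,2.\tag{3.2}$$

The first lemma recovers orbits from points of $K$. A *$\delta$-trace* of length $L$ consists of a direction $d=\pm1$, indices $k_l=k_0+ld$, and points $y_1,\dots,y_L\in K$ such that, with $s_l=c_{k_l}(y_l)$,
$$\lambda_{k_l}(y_l)\ge\tfrac1{324},\quad \sigma_{k_l}(y_l)\le\delta\quad(l\ge1),\qquad D^{s_{l-1}}_{k_{l-1}}(y_l)\le\delta\quad(l\ge2).$$

**Lemma 3.2.** *If there are $\delta$-traces of length $L$ for all $\delta>0$ and all $L$, then the machine is immortal.*

*Proof.* We first show that a point of $K$ with $\sigma_i=\sigma_{i+1}=0$ and $\lambda_i+\lambda_{i+1}>0$ satisfies $c_i\to c_{i+1}$.

Write its component in $\Pi$ as a convex combination of generators with positive coefficients. We have $\nu_i=\ell_i^2$ and $\nu_{i+1}=\ell_{i+1}^2$. By strict convexity of the square, all these generators have the same labels $\ell_i,\ell_{i+1}$. One of them has kind $i$ or $i+1$, so these labels have opposite parity. In a generator of kind $i+2$ we have $c_{i+1}\to c_{i+2}\to c_i$, so the two labels have equal parity, and no such generator can occur. All the generators therefore satisfy $c_i\to c_{i+1}$. For fixed labels this is a convex condition, which proves the assertion.

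For each $L$, compactness of $K$ gives a $0$-trace of length $L$. For $l\ge2$, its point $y_l$ has $\sigma_{k_{l-1}}=\sigma_{k_l}=0$, $c_{k_{l-1}}=s_{l-1}$ and $\lambda_{k_l}>0$. Hence $s_1,\dots,s_L$ is an orbit if $d=1$, and a reversed orbit if $d=-1$. ∎

The second lemma builds surviving points from an orbit.

**Lemma 3.3.** *Suppose the machine is immortal, and let $j_1,\dots,j_t\in\{0,1,2\}$. For all sufficiently small $a>0$ there are points $x^l_\tau\in\hat K$, for $0\le l\le t$ and $\tau\in\mathbb Z$, with the following properties.*

(a) *For $l\ge1$, each $x^l_\tau$ is a convex combination of points $x^{l-1}_{\tau'}$.*

(b) *At $x^l_\tau$ we have $\alpha=a$, $v=a^2$, $w=a^4$ and $\sigma_*=0$. Also $\lambda_\tau=1-O(a^3)$, and $\sigma_i=O(a^3)$ for all $i$.*

(c) *For $l\ge1$ and $d=\pm1$, we have $h_{j_l-d,d}(x^l_\tau)>0$ unless $\tau\equiv j_l+d \pmod 3$.*

*The implied constants depend only on $t$ and $\Gamma$.*

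*Proof.* Let $(\gamma_\tau)$ be a two-way infinite orbit. Define $x^0_\tau\in\hat K$ by
$$\lambda=e_\tau,\qquad (c_{\tau-1},c_\tau,c_{\tau+1})=(\gamma_{\tau-1},\gamma_\tau,\gamma_{\tau+1}),\qquad \nu_i=\ell_i^2,\qquad \kappa_i=\|c_i\|^2,$$
$$z=a\lambda,\qquad \xi=\sqrt a\,\lambda,\qquad v=a^2,\qquad w=a^4 .$$
The second line remains true in all convex combinations of these points, and it implies $\alpha=a$ and $\sigma_*=0$.

Put $\epsilon_l=4^la^3$ and $S_l=\epsilon_1+\dots+\epsilon_l$, so that $S_{l-1}<\epsilon_l/3$. Let $\tau'$ be the member of $\{\tau-1,\tau,\tau+1\}$ congruent to $j_l$, and set
$$x^l_\tau=(1-\epsilon_l)\,x^{l-1}_\tau+\epsilon_l\,x^{l-1}_{\tau'} .$$
This gives (a).

Expand $x^l_\tau$ in terms of the points of level 0. By induction, the total coefficient of points other than $x^0_\tau$ is at most $S_l$. The total coefficient of points other than $x^0_{\tau-1},x^0_\tau,x^0_{\tau+1}$ is at most $S_{l-1}^2+\epsilon_lS_{l-1}\le S_l^2$.

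Take $s=c_i(x^0_\tau)$. The affine function $D_i^s$ bounds $\sigma_i$ from above, vanishes at $x^0_\tau$, and is at most $4\Gamma$ at all points of level 0. For $i\equiv\tau$ it also vanishes at $x^0_{\tau\pm1}$. Hence
$$\sigma_i(x^l_\tau)\le4\Gamma S_l\ \text{ for all }i,\qquad \sigma_\tau(x^l_\tau)\le4\Gamma S_l^2 .$$
This proves (b).

For (c), write $j=j_l$. If $\tau\equiv j$, then $h_{j-d,d}=a-O(a^3)>0$. If $\tau\equiv j-d$, then $\tau'=\tau+d$, and at $x^l_\tau$ we have
$$\lambda_{\tau+d}\ge\epsilon_l(1-S_{l-1}),\qquad \lambda_{\tau-d}\le S_{l-1}<\epsilon_l/3 .$$
For small $a$ it follows that
$$h_{\tau,d}\ge\tfrac12a\epsilon_l-4\Gamma S_l^2-a^4\ge a^4-O(a^6)>0 .\qquad∎$$

*Proof of Theorem 3.1.* We show that the procedure for (3.2) fails to terminate if and only if the machine is immortal.

At a point of $\hat K$, choose $j$ with $z_j$ smallest. Then $g_j\le-w$. So $w=0$, and hence $\alpha=0$, on $\operatorname{conv}F$.

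Suppose the machine is immortal, and consider any finite sequence of steps $j_1,\dots,j_t$. By Lemma 3.3, each $x^l_\tau$ with $l\ge1$ satisfies $g_{j_l}\ge0$, since part (c) excludes at most one value of $d$. By induction, $x^l_\tau$ survives the first $l$ steps. It has $\alpha>0$, so $\operatorname{conv}F$ is not reached.

Conversely, suppose the procedure does not terminate. If $\alpha$ vanished on some $P^t$, then all $g_j$ would be nonpositive there, and (1.3) would give $P^{t+3}=\operatorname{conv}F$. So every $P^t$ has a point with $\alpha>0$. Let $\delta>0$ and $L$ be given. By (1.2) and compactness, there is a $t$ such that $\alpha\le\delta$ on $P^t$.

By (1.1), some point of $P^{t+L}$ has $\alpha>0$ and $g_0\ge0$. At this point $w>0$, and $h_{k_0,d}\ge0$ for some $k_0$ and $d$. With $k=k_0+d$ and $s$ equal to its value of $c_{k_0}$, the point satisfies the strict affine inequality
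$$D^s_{k-d}<z_k-z_{k+d}.\tag{3.3}$$

Now suppose some point of $P^{r+1}$ satisfies (3.3), where $r\ge t$. By (1.1), some $y\in P^r$ satisfies both (3.3) and $g_{k+d}\ge0$. The two terms of the maximum in $g_{k+d}$ are $h_{k,d}$ and
$$h_{k-d,-d}=z_{k+d}-z_k-\sigma_{k-d}-w .$$
The second is negative by (3.3). Therefore, at $y$,
$$z_{k+d}-z_{k-d}\ge\sigma_k+2\sigma_*+w.\tag{3.4}$$

By (3.3) we have $z_k>0$, so $w>0$. Thus $z_k>z_{k+d}>z_{k-d}$, which gives $z_k\ge\alpha/3$ and $2\sigma_*\le z_k$. By (3.1),
$$3\alpha\sqrt{\lambda_k}\ge z_k/2\ge\alpha/6,$$
so $\lambda_k\ge1/324$. By (3.3) and (3.4), both $D^s_{k-d}$ and $\sigma_k$ are at most $\alpha\le\delta$ at $y$. Finally, (3.4) shows that $y$ satisfies (3.3) with $k$ replaced by $k+d$ and $s$ replaced by $c_k(y)$.

We can apply this argument $L$ times. The points obtained, with $\xi$ deleted, form a $\delta$-trace of length $L$. By Lemma 3.2 the machine is immortal. ∎

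**Corollary 3.4.** *For the programs of Theorem 3.1, no computable function of the input bounds the number of steps needed in the terminating cases. The nonterminating programs do not form a recursively enumerable set.*

*Proof.* The success of any given finite sequence of steps is decidable. So either a computable bound or an enumeration of the nonterminating programs would decide termination. ∎

## 4. The Quadratic Case

The constraints (3.2) are disjunctions, and $\hat K$ involves cones. Both features can be removed at the price of a few more constraints.

**Theorem 4.1.** *There are eight fixed reverse convex quadratic inequalities on $\mathbb R^{23}$ for which termination is undecidable. The compact set $F_1$ is defined by five fixed convex quadratic inequalities and a system of rational linear inequalities given as input.*

*Proof.* Take $F_1=K$ and the constraints
$$q_{k,d}=h_{k,d}+\lambda_{k-d}^2\ge0\qquad(k=0,1,2;\ d=\pm1),\tag{4.1}$$
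$$\|\lambda\|^2-1+v/4\ge0,\tag{4.2}$$
$$(\alpha^2-v)+(v^2-w)\ge0.\tag{4.3}$$
On $K$, constraint (4.2) implies that some $\lambda_k$ is at least $1-v/4$. Constraint (4.3) says that the point lies in one of the sets
$$G_a=K\cap\{\alpha=a,\ v=a^2,\ w=a^4\}.$$
These are faces of $K$, by strict convexity of the square.

At a feasible point, choose $k$ with $\lambda_k\ge1-v/4$, and add the inequalities $q_{k,1}\ge0$ and $q_{k,-1}\ge0$. This gives $2w\le v^2/16=w/16$. So again $\alpha=0$ on $\operatorname{conv}F$.

Suppose the machine is immortal, and consider a finite sequence of steps. Apply Lemma 3.3 with $j_l=k+d$ if step $l$ imposes $q_{k,d}\ge0$, and with $j_l=0$ otherwise. Delete the coordinates $\xi$. For small $a$, all the points satisfy (4.2) and (4.3) by part (b). If step $l$ imposes $q_{k,d}\ge0$, then $x^l_\tau$ satisfies it by part (c) unless $\tau\equiv k-d$. In that remaining case $q_{k,d}=1-O(a)>0$. So points with $\alpha>0$ survive all the steps, and the procedure does not terminate.

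Next we show that the procedure terminates if $\alpha$ vanishes on some $P^t$. By (4.3), the variables $z,v,w$ then vanish on $P^{t+1}$. Let $H_k$ be the face of $K$ on which $\lambda=e_k$. For each $i$ choose $d$ with $i-d\not\equiv k$. Then $q_{i,d}=-\sigma_i\le0$ on $P^{t+1}\cap H_k$. By (1.3), the set $P^{t+4}\cap H_k$ lies in the convex hull of the points of $P^{t+1}\cap H_k$ with all $\sigma_i=0$, and these points are feasible. When $v=0$, constraint (4.2) forces $\lambda$ to be a unit vector. Hence $P^{t+5}=\operatorname{conv}F$.

Finally, suppose the procedure does not terminate, so that every $P^t$ has a point with $\alpha>0$. Given $\delta>0$ and $L$, use (1.2) to choose $t$ such that $4\sqrt\alpha\le\delta$ on $P^t$. Start from a point of $P^{t+3L+2}$ with $\alpha>0$, and apply (1.1) first with (4.3) and then with (4.2). We obtain a point of $P^{t+3L}\cap G_a$, for some $a>0$, with $\lambda_k\ge1-v/4$ for some $k$. All further points are taken in the face $G_a$, where $v$ and $w=v^2$ are positive constants.

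Suppose we have a point with
$$\lambda_k\ge1-v/4,\qquad D^s_{k-1}<2\sqrt a .\tag{4.4}$$
We apply (1.1) three times.

First, keep the inequality $4(1-\lambda_k)/v+D^s_{k-1}/(2\sqrt a)<2$ and impose $q_{k,1}\ge0$. The resulting point $y$ has $1-\lambda_k<v/2$ and $D^s_{k-1}<4\sqrt a$. Since $\lambda_{k-1}^2<w$, it also has
$$\sigma_k<z_{k+1}-z_{k-1}\le a .$$

Second, put $s'=c_k(y)$, keep the inequality $D^{s'}_k<z_{k+1}-z_{k-1}$, and impose $q_{k,-1}\ge0$. The resulting point has $0\le D_k^{s'}<\lambda_{k+1}^2-w$. So $\lambda_{k+1}>v$, and
$$D^{s'}_k<\min(a,\lambda_{k+1}^2)\le\sqrt a\,\lambda_{k+1}\le2\sqrt a\,(\lambda_{k+1}-v/4).$$

Third, keep the inequality $D^{s'}_k<2\sqrt a\,(\lambda_{k+1}-v/4)$ and impose (4.2). The resulting point has $\lambda_{k+1}>v/4$, and hence $\lambda_{k+1}\ge1-v/4$. It satisfies (4.4) with $k+1$ and $s'$ in place of $k$ and $s$.

Perform this cycle $L$ times, omitting the term $D^s_{k-1}$ in the first cycle. The points $y$ form a $\delta$-trace of length $L$. By Lemma 3.2 the machine is immortal. Thus the procedure terminates exactly when the machine is not immortal, and Hooper's theorem completes the proof. ∎

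## 5. An Example

We illustrate Lemma 2.2 and show that the order $1/k$ in Theorem 1.2 cannot be improved, even for two linear disjunctions in the plane.

Let $F_1$ be the triangle with vertices $(-1,0)$, $(1,0)$ and $(0,1)$, and let
$$g_1(x,y)=\max\{x-y,\,-1-x\},\qquad g_2(x,y)=\max\{-x-y,\,x-1\}.$$
Then $F=\{(-1,0),(0,0),(1,0)\}$, and $Q$ is the base of the triangle.

The segment from $(h,h)$ to $(-1,0)$ contains the point $(-h',h')$ with $1/h'=1/h+2$, and the same holds with left and right exchanged. Hence the points
$$\Big(\frac{(-1)^{i+1}}{2i},\ \frac1{2i}\Big),\qquad i=1,2,\dots,$$
form chains of every length. By Lemma 2.2 the procedure does not terminate.

After $k$ passes in the order $1,2$, a point of height $1/(4k)$ remains. On $F_1$ we have $g_1^-\ge y$ where $x\le0$, and $g_2^-\ge y$ where $x\ge0$. So every random point of $F_1$ whose mean is this remaining point has expected total violation at least $1/(4k)$. The upper bound given by Theorem 1.2 is $2/k$.
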